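\documentclass[11pt, leqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Global minimizers for noisy data]{Multiple penalized principal curves: global minimizers for noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine global minimizers of the penalized principal curve functionals of Kirov and Slep\v{c}ev for data spread along a segment with linear density $\alpha$ and transversal noise of variance $\sigma^2$. Their linear stability condition $\lambda_1\geq 2\alpha\sigma^2$ is shown to be necessary and sufficient for the segment to minimize the energy among all curves with the same endpoints. This holds for every noise law in the plane and for every symmetric noise law in any dimension. It fails for some asymmetric laws in high dimension, but the constant $5/2$ always suffices. For multiple curves we show that, under a third moment condition with optimal constant, noise does not change the minimizers. As a consequence we justify the critical linear density for curved data of variable density. The proofs rest on a weighted inequality for the volume of tubes.
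\end{abstract}

\maketitle

\textbf{Classification.} 49Q20, 49K05, 62G99, 65D10.

\section{Introduction}

We ask when the curves that best approximate a noisy data set follow the underlying signal and not the noise. The question goes back to the principal curves of Hastie and Stuetzle \cite{HS}, which are saddle points of the mean squared distance \cite{DS}. A standard remedy is to constrain or penalize the length \cite{KKLZ,LS}, as in the average-distance problem \cite{BOS}. Kirov and Slep\v{c}ev \cite{KS} charge $\lambda_1$ per unit of length and $\lambda_1\lambda_2$ for each additional curve, and they identify two thresholds. For planar data with linear density $\alpha$ and noise variance $\sigma^2$, a straight line is linearly stable exactly when $\lambda_1\geq2\alpha\sigma^2$. For uniform data on a segment, without noise, minimizers break up into points when $\alpha$ falls below
\[ \alpha^*=\frac{16}{9}\,\frac{\lambda_1}{\lambda_2^2}. \]
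The first statement concerns infinitesimal perturbations and the second a one-dimensional problem. Since the functionals are far from convex, neither identifies the minimizers for noisy data.

The first goal of this paper is to make the stability criterion global. Theorem \ref{thm:single} shows that a segment is a global minimizer among curves with its endpoints if and only if
\[ \lambda_1\geq 2\|\alpha\|_\infty\,\sigma^2, \]
where $\sigma^2$ is the largest eigenvalue of the noise covariance. The noise may have any centered law of finite variance if $d=2$, and any symmetric one if $d\geq3$. It need not be small, bounded or absolutely continuous. Some restriction is needed: for noise on the vertices of a high-dimensional simplex, the segment can be a local minimizer without being a global one. The constant $5/2$ is sufficient for all laws and dimensions.

The second goal is to solve the problem for multiple curves, with free endpoints, in the presence of noise. Let $h^3$ be the largest third absolute moment of the noise in any one direction. For uniform density on a segment that is not too short, Theorem \ref{thm:multi} shows that if
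\[ \lambda_1\geq4\alpha h^2\qquad\text{and}\qquad\lambda_1\lambda_2\geq\tfrac{32}{3}\,\alpha h^3, \]
then the minimizers are exactly those of the noiseless problem. In particular the critical density is still $\alpha^*$. The constant $4$ cannot be lowered, and linear stability is not enough here: we give an example in which the line is stable and $\alpha>\alpha^*$, yet all minimizers are disconnected. Finally, Theorem \ref{thm:curve} treats curved data of variable density, when the noise and the smoothing length are comparable to each other and small relative to the curve. It shows that the length of minimizers concentrates on $\{\alpha>\alpha^*\}$ and their components on $\{\alpha<\alpha^*\}$, with the densities predicted in \cite[Section 3.2]{KS}.

\subsection{Outline}
Section \ref{sec:basic} recalls the functionals and proves the tube inequalities. Section \ref{sec:rel} contains the three theorems and the examples that limit them. Section \ref{sec:disc} lists what remains open and compares the results with earlier work. The elementary inequalities needed for the sharp constant $2$ are verified in Appendix \ref{app}.

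\section{The functionals and basic estimates}\label{sec:basic}

\subsection{The functionals and the data}
Let $d\geq2$. A curve is a rectifiable path in $\R^d$ parametrized by arc length, possibly a single point. A multiple curve $\gamma$ is a family of $k(\gamma)<\infty$ curves. We denote its total length by $\ell(\gamma)$ and the union of the images by $\Gamma$. For $\lambda_1,\lambda_2>0$, the functional of \cite{KS} with quadratic error is
\begin{equation}\label{mppc}
E^{\lambda_1,\lambda_2}_\mu(\gamma)=\int d(z,\Gamma)^2\,d\mu(z)+\lambda_1\ell(\gamma)+\lambda_1\lambda_2\,(k(\gamma)-1).\tag{MPPC}
\end{equation}
Its restriction to single curves is called (PPC). We often write just $E(\gamma)$.

Points of $\R^d=\R\times\R^{d-1}$ are written $(x,y)$, and curves $\gamma(s)=(\xi(s),v(s))$, so that $|\xi'|^2+|v'|^2=1$. The \emph{axis} is $\R\times\{0\}$. Until Section \ref{sec:curve} the data are
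\[ \mu=\alpha(x)\,dx\otimes\nu\quad\text{on }[0,L]\times\R^{d-1}, \]
where $\nu$ is the law of a random vector $Y$ with $\EE Y=0$. We set
\[ H^2=\EE|Y|^2<\infty,\qquad\sigma^2=\max_{|e|=1}\EE(Y\cdot e)^2,\qquad h^3=\sup_{|e|=1}\EE|Y\cdot e|^3 . \]
The third moment is assumed finite only where $h$ appears. Random quantities are Borel functions of $Y$. The error term in \eqref{mppc} equals $\int_0^L(H^2-\EE W_\Gamma(x,Y))\,\alpha(x)\,dx$, where
\begin{equation}\label{W}
W_\Gamma(x,y)=|y|^2-d((x,y),\Gamma)^2=\max_{(\xi,v)\in\Gamma}\big(2y\cdot v-|v|^2-(x-\xi)^2\big).
\end{equation}
For fixed $y$ this is the upper envelope of a moving parabola, and we need to bound the area under it.

\subsection{The area swept by a parabola}
A \emph{profile} is a nondecreasing Lipschitz function $g:[0,\infty)\to[0,1]$, positive on $(0,\infty)$, such that $u^2/g(u)$ is strictly increasing and $\int_0^\infty(1-g)<\infty$. For $u,A\geq0$ let
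\[ Q(u,A)=\min\{u^2,Ag(u)\},\qquad b(A)=\int_0^\infty(A-Q(u,A))\,du . \]
There is $u_A\in[0,\sqrt A]$ with $Q=u^2$ for $u\leq u_A$ and $Q=Ag(u)<u^2$ for $u>u_A$. Let
\[ n(u,A)=\int_0^u(1-\partial_AQ(t,A))\,dt=
\begin{cases}u&\text{if }u\leq u_A,\\ u_A+\int_{u_A}^u(1-g)&\text{if }u>u_A.\end{cases} \]
The simplest profile is $g\equiv1$, for which $n=\min\{u,\sqrt A\}$, $Q=n^2$ and $b(A)=\frac23A^{3/2}$. In that case the next lemma is an analogue for parabolas of the Hotelling--Naiman tube bound, proved by upcrossings in \cite{JS}.

\begin{lemma}\label{lem:sweep}
Let $\xi:[0,\ell]\to\R$ and $A:[0,\ell]\to[0,\infty)$ be Lipschitz, and let
\[ G(x)=\max_{s}\big(A(s)-(x-\xi(s))^2\big)_+ . \]
Then for every profile
\begin{equation}\label{sweep}
\int_\R G\,dx\leq b(A(0))+b(A(\ell))+\int_0^\ell\Big(A|\xi'|+\sup_{u\geq0}\big[n(u,A)|A'|-Q(u,A)|\xi'|\big]\Big)ds .
\end{equation}
\end{lemma}

\begin{proof}
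We first reduce to nondecreasing $\xi$. Let $\tilde\xi(s)=\int_0^s|\xi'|$ and define $\tilde G$ from $\tilde\xi$ and $A$. For $t>0$, the sets $\{G>t\}$ and $\{\tilde G>t\}$ are unions, over $s$ with $A(s)>t$, of open intervals $I_s$ and $\tilde I_s$ of radius $\sqrt{A(s)-t}$ centered at $\xi(s)$ and $\tilde\xi(s)$. Let $J$ be a component of $\{\tilde G>t\}$. Since $|\xi(s)-\xi(s')|\leq|\tilde\xi(s)-\tilde\xi(s')|$, the union of those $I_s$ with $\tilde I_s\subset J$ has diameter at most $|J|$. Summing over $J$ and integrating in $t$ gives $\int G\leq\int\tilde G$. The right side of \eqref{sweep} is the same for $\xi$ and $\tilde\xi$.

Now let $\xi$ be nondecreasing. The smallest maximizer $s(x)$ of $s\mapsto A(s)-\xi(s)^2+2x\xi(s)$ is then nondecreasing in $x$. Put $T(u,A)=A-Q(|u|,A)$ and $f_x(s)=T(x-\xi(s),A(s))$. Since $T\geq(A-u^2)_+$,
\[ G(x)\leq f_x(s(x))=\frac{f_x(0)+f_x(\ell)}2+\frac12\int_0^\ell\epsilon(x,s)f_x'(s)\,ds, \]
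where $\epsilon=1$ if $s<s(x)$ and $\epsilon=-1$ otherwise. We integrate in $x$. The first term gives $b(A(0))+b(A(\ell))$. For fixed $s$, in the variable $u=x-\xi(s)$, we have $\epsilon=\sgn(u-N)$ almost everywhere, for some $N\in[-\infty,\infty]$. The function $T$ is even in $u$ and vanishes at infinity, and its partial derivatives are integrable in $u$. Hence for a.e.\ $s$
\[ \frac12\int_\R\sgn(u-N)\,(A'\partial_AT-\xi'\partial_uT)\,du=\xi'\,T(N,A)-A'\int_0^N\partial_AT\,du, \]
which is at most the integrand in \eqref{sweep}.
\end{proof}

We apply the lemma with random $A$. As $n$ and $Q$ are continuous in $u$, the expectation of the supremum in \eqref{sweep} is the supremum of the expectations over random $u\geq0$.

\subsection{Normalizing the heights}
In \eqref{W} we will replace $|v|^2$ by a smaller function $w(v)$, chosen to keep a suitable mean of the heights constant along the curve. This centers their derivatives.

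\begin{lemma}\label{lem:norm}
Let $\Phi:\R\to[0,\infty)$ be convex and nondecreasing, of at most quadratic growth, with $\Phi(-\infty)=0<\Phi(0)$. For each $v\in\R^{d-1}$ there is a unique $w(v)$ such that
\[ X=2Y\cdot v-w(v)\quad\text{satisfies}\quad\EE\Phi(X)=\Phi(0). \]
We have $w\geq0=w(0)$. If $\EE\Phi(2Y\cdot v-|v|^2)\leq\Phi(0)$ then $w(v)\leq|v|^2$, and likewise with strict inequalities. Along a curve, $X$ is Lipschitz, and for a.e.\ $s$ there is a number $m$ such that
\begin{equation}\label{center}
X'=2(U-m),\qquad\EE[\Phi'(X)(U-m)]=0,\qquad\text{where }U=Y\cdot v'(s).
\end{equation}
Here $\Phi'$ is the left derivative. In particular $\EE[\Phi'(X)X'^2]\leq4\,\EE[\Phi'(X)U^2]$.
\end{lemma}

\begin{proof}
The function $w\mapsto\EE\Phi(2Y\cdot v-w)$ is continuous, goes from $\infty$ to $0$, and is strictly decreasing while positive. This gives existence, uniqueness and the comparison with $|v|^2$. Jensen's inequality gives $w\geq0$. The epigraph of $w$ is a sublevel set of a convex function, so $w$ is convex and hence locally Lipschitz. Differentiating $\EE\Phi(X(s))=\Phi(0)$ gives \eqref{center} with $2m=(w\circ v)'$. The last claim holds because a weighted mean minimizes the weighted mean square deviation.
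\end{proof}

\begin{lemma}\label{lem:point}
Let $r>0$ and $F=(r^2+2Y\cdot v-|v|^2)_+$.
\begin{enumerate}
\item[(i)] If $r\geq\sigma$, then $\EE F\leq r^2$ for all $v$. For any $r>0$, this holds for all small enough $v$.
\item[(ii)] If $r>\sqrt2\,h$ and $v\neq0$, then $\EE F^{3/2}<r^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z=Y\cdot v$ and $t=|v|$. The identity $(r^2+Z)^2-(r^2+t^2)(r^2+2Z-t^2)=(Z-t^2)^2$ gives $F\leq(r^2+Z)^2/(r^2+t^2)$, and the first part of (i) follows. If $t^2\leq r^2/2$, the negative part of $r^2+2Z-t^2$ is at most $8r^{-2}t^2|Y|^2\mathbf 1_{\{4t|Y|\geq r^2\}}$. So $\EE F=r^2-t^2+o(t^2)$, which gives the second part.

For (ii) we use the standard $2$-smoothness of $L^3$. The function $\varphi(\theta)=\|r^2+\theta Z\|_3^2$ has $\varphi'(0)=0$ and
$\varphi''\leq4\,\EE[|r^2+\theta Z|Z^2]/\|r^2+\theta Z\|_3\leq4\|Z\|_3^2$. Hence $\|F\|_{3/2}\leq(r^4+2h^2t^2)/(r^2+t^2)<r^2$.
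\end{proof}

\subsection{A tube inequality}

\begin{lemma}\label{lem:tube}
If $r>\sqrt2\,h$, then every single curve $\gamma$ satisfies
\[ \EE\int_\R\big(r^2+W_\Gamma(x,Y)\big)_+dx\leq\frac43r^3+r\max\{r,2h\}\,\ell(\gamma). \]
If equality holds, $\gamma$ is a point of the axis or a segment of the axis traversed once.
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:norm} with $\Phi(x)=(r^2+x)_+^{3/2}$, and put $A=(r^2+X)_+$ and $R=\sqrt A$. Then $\EE R^3=r^3$. By Lemma \ref{lem:point}, $w(v)<|v|^2$ for $v\neq0$, so $(r^2+W_\Gamma)_+\leq G$. Since $\Phi'(X)=\frac32R$, H\"older's inequality gives
\[ \EE[RA'^2]\leq4\,\EE[RU^2]\leq4rh^2|v'|^2 . \]
Apply Lemma \ref{lem:sweep} with $g\equiv1$. The two boundary terms have total expectation $\frac43r^3$. For random $u$ write $n^2=Q=\theta R^2$ with $\theta\in[0,1]$. By the Cauchy--Schwarz inequality,
\[ \EE[A-Q]\leq\big(r^3\,\EE[(1-\theta)R]\big)^{1/2},\qquad\EE[n|A'|]\leq\big(4rh^2\,\EE[\theta R]\big)^{1/2}|v'| . \]
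As $|\xi'|^2+|v'|^2=1$, the expected integrand in \eqref{sweep} is at most $\max\{r,2h\}(r\,\EE R)^{1/2}$. The inequality follows because $\EE R\leq r$.

In case of equality, $(r^2+W_\Gamma)_+=G$ for a.e.\ $(x,y)$. Wherever this common value is positive, the maximum in \eqref{W} is attained at a point with $v=0$, because $w(v)<|v|^2$ otherwise. Let $\Gamma_0$ be the intersection of $\Gamma$ with the axis. It follows that $\Gamma_0\neq\emptyset$ and $(r^2+W_\Gamma)_+=(r^2-d(x,\Gamma_0)^2)_+$ almost everywhere. The integral of this function is at most $\frac43r^3+r^2\diam\Gamma_0$. Thus $\ell(\gamma)\leq\diam\Gamma_0$, which proves the claim.
\end{proof}

\section{Relation between the global minimizers and the data}\label{sec:rel}

\subsection{From linear stability to global minimality}
Here we consider (PPC) among all curves joining $(0,0)$ to $(L,0)$. Endpoints are fixed in the same way in the stability experiments of \cite{KS}. Let $S=[0,L]\times\{0\}$. We call $\nu$ symmetric if $Y$ and $-Y$ have the same law.

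\begin{theorem}\label{thm:single}
Let $0\leq\alpha\in L^\infty(0,L)$, $\bar\alpha=\|\alpha\|_\infty>0$, and $\sigma>0$.
\begin{enumerate}
\item[(i)] Suppose that $d=2$ or that $\nu$ is symmetric. Then $S$ is a global minimizer if and only if $\lambda_1\geq2\bar\alpha\sigma^2$. It is the only one if the inequality is strict.
\item[(ii)] For all $d$ and $\nu$, $S$ is a global minimizer if $\lambda_1\geq\frac52\bar\alpha\sigma^2$.
\item[(iii)] For all $d$ and $\nu$, if $\lambda_1>2\bar\alpha\sigma^2$, there is $\delta>0$ such that $S$ is minimal among the curves contained in $\{|y|\leq\delta\}$. If $\lambda_1<2\bar\alpha\sigma^2$, some arbitrarily small smooth perturbations of $S$ have lower energy.
\end{enumerate}
\end{theorem}

For a competitor of length $\ell$ we have $E(\gamma)-E(S)=\lambda_1(\ell-L)-\int_0^L\alpha\,\EE W_\Gamma\,dx$. The minimality and uniqueness claims therefore follow from
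\begin{equation}\label{key}
\int_0^L\big(\EE W_\Gamma(x,Y)\big)_+dx\leq\lambda(\ell-L)
\end{equation}
with the appropriate $\lambda\leq\lambda_1/\bar\alpha$. We obtain \eqref{key} from the following criterion.

\begin{lemma}\label{lem:crit}
Let $\gamma$ join $(0,0)$ to $(L,0)$ and let $0<r^2\leq\lambda$. Suppose that there are a random Lipschitz function $A:[0,\ell]\to[0,\infty)$ and a random profile, taking finitely many values, such that
\begin{enumerate}
\item[(a)] $A\geq r^2+2Y\cdot v-|v|^2$ and $\EE A=r^2$ for all $s$, and $A(0)=A(\ell)=r^2$;
\item[(b)] for a.e.\ $s$ and every random $u\geq0$, with $\bar Q=\EE Q(u,A)$,
\[ \big(\EE[n(u,A)|A'|]\big)^2\leq(2\lambda\bar Q-\bar Q^2)\,|v'|^2 . \]
\end{enumerate}
Then \eqref{key} holds.
\end{lemma}

\begin{proof}
Since $(\lambda-\bar Q)^2+(2\lambda\bar Q-\bar Q^2)=\lambda^2$, condition (b) gives $(\lambda-\bar Q)|\xi'|+\EE[n|A'|]\leq\lambda$. So the expected integrand in \eqref{sweep} is at most $\lambda-(\lambda-r^2)|\xi'|$, and its integral is at most $\lambda(\ell-L)+r^2L$. To remove the boundary terms, apply Lemma \ref{lem:sweep} to $j$ consecutive translates of $\gamma$, with $A$ repeated periodically. This gives
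\[ j\int_0^L\EE G\,dx\leq2\,\EE b(r^2)+j\big(\lambda(\ell-L)+r^2L\big), \]
and hence $\int_0^L(\EE G-r^2)\,dx\leq\lambda(\ell-L)$. By (a), $G-r^2\geq W_\Gamma$. Moreover, each $x\in[0,L]$ equals $\xi(s)$ for some $s$, so $\EE G(x)\geq\EE A(s)=r^2$. Thus $\EE G-r^2\geq(\EE W_\Gamma)_+$ on $[0,L]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
\emph{Step 1: arbitrary noise.} Let $0<r\leq\sigma$ and $g\equiv1$. Use Lemma \ref{lem:norm} with $\Phi(x)=(r^2+x)_+$ and put $A=\Phi(X)$. Then $\EE A'^2\leq4\sigma^2|v'|^2$ and $\EE n^2=\bar Q\leq r^2$. Hence (b) holds with $\lambda=2\sigma^2+r^2/2$. By Lemma \ref{lem:point}(i), condition (a) holds for all curves if $r=\sigma$, and for curves close enough to the axis if $r<\sigma$. This proves (ii) and the first half of (iii).

\smallskip
\emph{Step 2: the plane.} We prove \eqref{key} with $\lambda=2\sigma^2$. Every centered law on $\R$ is a mixture of centered laws with at most two atoms; this is the decomposition used in the Skorohod embedding \cite[Chapter 14]{Kal}. The left side of \eqref{key} is convex in $\nu$, and $\sigma^2$ is linear in $\nu$. The case $\nu=\delta_0$ is trivial. After a dilation we may thus assume that $Y$ takes the two values $y_0>0$ and $-1/y_0$, so that $\sigma=1$. Projecting onto the strip $\R\times[-1/y_0,y_0]$ does not increase the length or the distances to the data, so we may also assume that $\gamma$ lies in this strip. Let
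\[ A=1+2Y\psi(v),\qquad\psi(v)=\begin{cases}v-v^2/(2y_0)&\text{if }v\geq0,\\ v+y_0v^2/2&\text{if }v\leq0.\end{cases} \]
If $Yv\geq0$ then $A=1+2Yv-v^2\geq1$. If $Yv\leq0$ then $A=(1+Yv)^2=\psi'(v)^2\leq1$. So (a) holds with $r=1$, and $\psi'(v)^2$ is the smaller of the two values of $A$.

To an atom of probability $\omega$ assign the profile of Lemma \ref{lem:two}. If $A$ is the value at this atom, the value at the other one is $(1-\omega A)/(1-\omega)$. Lemma \ref{lem:two} therefore gives $\omega\psi'^2n^2\leq\omega Q-\frac12(\omega Q)^2$. Summing over the two atoms yields $\EE[\psi'^2n^2]\leq\bar Q-\frac14\bar Q^2$. Since $A'=2Y\psi'(v)v'$ and $\EE Y^2=1$, the Cauchy--Schwarz inequality gives (b) with $\lambda=2$.

\smallskip
\emph{Step 3: symmetric noise.} Dilate so that $\sigma^2=3/4$, and take $r=1$ and $\lambda=3/2=2\sigma^2$. Let
\begin{equation}\label{Phia}
\Phi(x)=\begin{cases}e^x&\text{if }x\leq0,\\1+x&\text{if }x\geq0,\end{cases}\qquad
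a(x)=\begin{cases}e^x&\text{if }x\leq0,\\2-e^{-x}&\text{if }x\geq0.\end{cases}
\end{equation}
Take $X$ from Lemma \ref{lem:norm} and $A=\Phi(X)$. Lemma \ref{lem:budget} shows that $w(v)\leq|v|^2$, and (a) follows since $\Phi(x)\geq1+x$. With $U$ and $m$ as in \eqref{center}, we claim that
\begin{equation}\label{metric}
\EE[a(X)(U-m)^2]\leq\EE U^2 .
\end{equation}
Let $(X_1,U_1)$ and $(X_2,U_2)$ be the values of $(X,U)$ at two opposite values of $Y$, labeled so that $X_1\geq X_2$. Then $U_2=-U_1$ and $X_1+X_2=-2w\leq0$, so $X_2\leq-|X_1|$. Write $a_i=a(X_i)$ and $\kappa_i=\Phi'(X_i)$, with averages $\bar a$ and $\bar\kappa$. Let $\Delta=e^{-|X_1|}-e^{X_2}\geq0$. Using $2\Phi'(x)-a(x)=e^{-|x|}$, we find
\[ U_1^2-\frac12\sum_{i=1}^2\big[a_i(U_i-m)^2+4m\kappa_i(U_i-m)\big]=(1-\bar a)U_1^2+(4\bar\kappa-\bar a)m^2-\Delta\,mU_1 . \]
Here $1-\bar a=\frac12(a(-X_1)-e^{X_2})\geq\Delta/2$ and $4\bar\kappa-\bar a\geq2\bar\kappa\geq\kappa_1\geq\Delta$. So the right side is at least $\Delta(\frac12U_1^2+m^2-mU_1)\geq0$. Taking expectations, and using symmetry and \eqref{center}, proves \eqref{metric}.

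Now use the profile of Lemma \ref{lem:sym}, for which $\Phi'(X)^2n^2\leq a(X)(Q-Q^2/(3A))$. We have $A'=2\Phi'(X)(U-m)$ and $\EE[Q^2/A]\geq\bar Q^2/\EE A=\bar Q^2$. The Cauchy--Schwarz inequality and \eqref{metric} give
\[ \big(\EE[n|A'|]\big)^2\leq4\big(\bar Q-\tfrac13\bar Q^2\big)\sigma^2|v'|^2=(3\bar Q-\bar Q^2)|v'|^2, \]
which is (b).

\smallskip
\emph{Step 4: instability.} This is the oscillating perturbation of \cite[Section 3.1.2]{KS}, adapted to unbounded noise. Let $\lambda_1<2\bar\alpha\sigma^2$. Choose a unit vector $e$ and $K<\infty$ such that $Z=(Y\cdot e)\mathbf 1_{\{|Y|\leq K\}}$ satisfies $\lambda_1<2\bar\alpha\,\EE Z^2$. For $\zeta\in C_c^\infty(0,L)$ let $\gamma_\eps$ be the graph of $\eps\zeta e$. Choosing $\xi=x+\eps Z\zeta'(x)$ in \eqref{W} gives
\[ E(\gamma_\eps)-E(S)\leq\eps^2\int_0^L\Big[\Big(\frac{\lambda_1}2-\alpha\,\EE Z^2\Big)\zeta'^2+\alpha\zeta^2\Big]dx+O(\eps^3). \]
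Pick $\eta\in C_c^\infty(0,L)$ with $\int(\lambda_1/2-\alpha\,\EE Z^2)\eta^2<0$. For $\zeta=j^{-1}\eta\sin(jx)$ and large $j$, the integral above is negative by the Riemann--Lebesgue lemma. This completes (i) and (iii).
\end{proof}

The hypothesis of (i) cannot be dropped.

\begin{example}\label{ex:simplex}\emph{Noise on a simplex.}
Let $\alpha=1$, $d=N+1$ and $Y=\sqrt N\,(e_J-\frac1N\sum_je_j)$, with $J$ uniform in $\{1,\dots,N\}$. Then $\sigma=1$. Let $P=4/\sqrt3$ and let $f$ be $P$-periodic with $f(x)=\frac9{16}(x-\frac P2)^2-\frac14$ on $[0,P]$. Then $f(0)=\frac12$, and the means of $f$, $f^2$ and $f'^2$ are $0$, $\frac1{20}$ and $\frac9{16}$. Consider the graph of
\[ v(x)=N^{-1/2}\big(f(x-jP/N)\big)_{j=1}^N . \]
By convergence of Riemann sums, $|v|^2\to\frac1{20}$ and $|v'|^2\to\frac9{16}$ in $L^\infty$ as $N\to\infty$. So the excess length per unit of $x$ tends to $\frac14$. In \eqref{W} let $\xi$ be the point of $JP/N+P\mathbb Z$ nearest to $x$. Then $Y\cdot v(\xi)\to\frac12$, and the mean of $\EE W_\Gamma$ over a period is at least
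\[ 1-\frac1{20}-\frac{P^2}{12}+o(1)=\frac{91}{180}+o(1). \]
Restricting the graph to $[0,L]$ and joining it to the endpoints of $S$ has a cost bounded independently of $L$. Hence, if $\lambda_1<\frac{91}{45}$, and $N$ and then $L$ are large, $S$ is not a global minimizer. For $2<\lambda_1<\frac{91}{45}$ it is nevertheless a local one, by Theorem \ref{thm:single}(iii).
\end{example}

\subsection{Role of $\lambda_2$ in the presence of noise}
We now minimize \eqref{mppc} over all multiple curves, with no condition on the endpoints. Let $\alpha>0$ be constant, and let
\[ r_1=\Big(\frac{\lambda_1}\alpha\Big)^{1/2},\qquad r_2=\Big(\frac{3\lambda_1\lambda_2}{4\alpha}\Big)^{1/3}. \]
Note that $\alpha>\alpha^*$ if and only if $r_1<r_2$. For $k>0$ put
\[ \rho_k=\min\Big\{r_1,\frac L{2k}\Big\},\qquad e_k=\rho_k^2L+\frac43(r_2^3-\rho_k^3)\,k . \]

\begin{theorem}\label{thm:multi}
Suppose that $\min\{r_1,r_2\}\geq2h>0$ and $L\geq9h$. Then \eqref{mppc} has the same minimizers for $\mu=\alpha\,dx\otimes\nu$ as for the noiseless data $\mu_0=\alpha\,dx\otimes\delta_0$. The minimal energy for $\mu$ is $\alpha LH^2-\lambda_1\lambda_2+\alpha\min_{k=1,2,\dots}e_k$. Moreover:
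\begin{enumerate}
\item[(i)] If $\alpha>\alpha^*$, the only minimizer, up to orientation, is the segment $[\rho_1,L-\rho_1]\times\{0\}$.
\item[(ii)] If $\alpha<\alpha^*$ and $L$ is large enough, depending on $r_1$ and $r_2$, then each minimizer consists of the points $\big(\frac{(2i-1)L}{2k},0\big)$, $1\leq i\leq k$, for some $k$ with $|k-\frac L{2r_2}|<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $E(\gamma)=\alpha LH^2-\lambda_1\lambda_2+\alpha\,e(\gamma)$. If $\gamma$ has $k$ components $\gamma^i$ and length $\ell$, then
\[ e(\gamma)=-\int_0^L\EE W_\Gamma\,dx+r_1^2\ell+\frac43r_2^3k . \]
For $\sqrt2\,h<r\leq r_1$, Lemma \ref{lem:tube} and $W_\Gamma=\max_iW_{\Gamma^i}$ give
\begin{equation}\label{chain}
\int_0^L(r^2+\EE W_\Gamma)\,dx\leq\sum_{i=1}^k\EE\int_\R(r^2+W_{\Gamma^i})_+dx\leq\frac43r^3k+r\max\{r,2h\}\,\ell .
\end{equation}
Since $r\max\{r,2h\}\leq r_1^2$, we obtain
\begin{equation}\label{lower}
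e(\gamma)\geq r^2L+\frac43(r_2^3-r^3)\,k,
\end{equation}
and equality forces $\gamma$ to lie on the axis.

The value $e_k$ is attained by any $k$ segments or points of the axis whose $\rho_k$-neighborhoods tile $[0,L]$. Let $K=\lceil L/(4h)\rceil$. Since $L\geq9h$, we have $\frac32h\leq\frac L{2K}\leq2h$. If $k\leq K$, then \eqref{lower} with $r=\rho_k$ gives $e(\gamma)\geq e_k$. If $k>K$, then \eqref{lower} with $r=\rho_K\leq r_2$ gives $e(\gamma)\geq e_K$. So the minimum of $e$ exists and equals $\min_ke_k$, and all minimizers lie on the axis. The argument uses $h$ only as an upper bound, so it applies to $\mu_0$ as well. On the axis the two energies differ by the constant $\alpha LH^2$, and so the minimizers coincide.

It remains to describe the noiseless minimizers; compare \cite[Appendix A]{KS}. For $\mu_0$ we may take $h=0$ and $r=\rho_k$ in \eqref{chain} for every $k$. So the number of components of a minimizer minimizes $e_k$, and equality holds in \eqref{chain} and \eqref{lower}. Thus the $\rho_k$-neighborhoods of the components tile $[0,L]$, and $\ell=0$ if $\rho_k<r_1$. As a function of real $k$, $e_k$ has derivative $\frac43(r_2^3-\rho_k^3)$. If $r_1<r_2$ this is positive, so $k=1$. If $r_2<r_1$ it changes from negative to positive at $k=L/(2r_2)$, and the optimal integer has $\rho_k<r_1$ for large $L$.
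\end{proof}

The factor $2$ in the hypothesis is optimal.

\begin{example}\label{ex:lines}\emph{Two parallel lines.}
Let $d=2$ and $Y=\pm h$ with equal probabilities, so that $\sigma=h$. Let $r=r_1<2h$, $r_2>r$ and $L=2kr$. By \eqref{lower} for noiseless data, every configuration on the axis has $e\geq r^2L$. Put $t=h-r/2$. For the $k$ vertical segments $\{(2i-1)r\}\times[-t,t]$, direct integration gives
\[ e=r^2L-k\Big(2rt^2-\frac43(r_2^3-r^3)\Big). \]
The bracket is positive if $r_2$ is close to $r$, and then no minimizer lies on the axis.

Suppose in addition that $r\geq\sqrt2\,h$, so that the line is linearly stable. Consider a single curve, which we may take in $[0,L]\times[-h,h]$, and let $J$ be its projection on the axis. The function $A$ of Step 2 above is bounded. So the proof of Lemma \ref{lem:crit}, with the boundary terms kept, gives $\int_J\EE W_\Gamma\leq C+2h^2(\ell-|J|)$. Outside $J$ we have $W_\Gamma\leq h^2-d(x,J)^2$. Together these give $e\geq r^2L-C'$, with $C'$ independent of $L$. For large $L$ all minimizers therefore have more than one component, although $\alpha>\alpha^*$.
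\end{example}

\subsection{Data along a curve}\label{sec:curve}
Let $c:[0,L]\to\R^d$ be an injective $C^1$ curve of unit speed, and let $\alpha$ be continuous and positive. Let $\nu_s$ be centered probability measures on the normal spaces $c'(s)^\perp$, weakly continuous in $s$ and supported in a fixed ball. Then $H$, $h$, $r_1$ and $r_2$ are continuous functions of $s$. Let $\mu_\eps$ be the image of $\alpha(s)\,ds\,\nu_s(dy)$ under $(s,y)\mapsto c(s)+\eps y$. We use the parameters $\eps^2\lambda_1$ and $\eps\lambda_2$. This keeps fixed both $\alpha^*$ and the ratio of the noise to the smoothing length.

By \cite[Lemma 2.2]{KS}, for compactly supported data \eqref{mppc} has minimizers, and they lie in the convex hull of the support. Let $\gamma_\eps$ be one, with energy $E_\eps$. Let $\mathsf l_\eps$ be its arc length measure and let $\mathsf n_\eps=\eps\sum_i\delta_{\gamma_\eps^i(0)}$.

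\begin{theorem}\label{thm:curve}
Suppose that $r:=\min\{r_1,r_2\}>2h$ on $[0,L]$ and that $\{\alpha=\alpha^*\}$ is a null set. As $\eps\to0$, we have $\eps^{-2}E_\eps\to\int_0^L\alpha(H^2+r^2)\,ds$, and weakly
\[ \mathsf l_\eps\rightharpoonup c_\#\big(\mathbf 1_{\{\alpha>\alpha^*\}}\,ds\big),\qquad
\mathsf n_\eps\rightharpoonup c_\#\Big(\mathbf 1_{\{\alpha<\alpha^*\}}\,\frac{ds}{2r_2}\Big). \]
\end{theorem}

\begin{proof}
For the upper bound, divide $[0,L]$ into finitely many short intervals $I_j$ and pick $s_j\in I_j$. If $\alpha(s_j)\geq\alpha^*$, use the arc $c(I_j)$. Otherwise use points of this arc with spacing $2\eps r_2(s_j)$. Compare $c(s)+\eps y$ with the point of this configuration nearest to $c(s)$; the cross term vanishes because $\nu_s$ is centered. The rescaled cost per unit length is then, up to small errors, at most $\alpha H^2+\lambda_1$ in the first case and $\alpha H^2+\frac13\alpha r_2^2+\lambda_1\lambda_2/(2r_2)$ in the second. Both equal $\alpha(H^2+r^2)$. Refining the partition gives $\limsup\eps^{-2}E_\eps\leq\int\alpha(H^2+r^2)$.

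In particular $\mathsf l_\eps$ and $\mathsf n_\eps$ have bounded mass. Pass to a subsequence along which they converge. Let $\mathsf l$ and $\mathsf n$ be the restrictions of the limits to $c([0,L])$, viewed as measures on $[0,L]$. For a continuous function $\rho>2h$ put
\[ F(\Gamma)=\int_0^L\!\!\int\Big(\rho(s)^2+|y|^2-\eps^{-2}d(c(s)+\eps y,\Gamma)^2\Big)_+\nu_s(dy)\,\alpha(s)\,ds . \]
This set function is subadditive, and $\eps^{-2}\int d(\cdot,\Gamma)^2d\mu_\eps\geq\int\alpha(H^2+\rho^2)-F(\Gamma)$.

Fix $K$, and let $P$ be an arc of length at most $K\eps$ with $F(P)>0$. Then $P$ lies within $O(\eps)$ of some $c(s_0)$. Since $c$ is bi-Lipschitz, only $s=s_0+\eps x$ with $|x|\leq C_K$ contribute to $F(P)$. For these $s$, $\eps^{-1}(c(s)-c(s_0))=xc'(s_0)+o(1)$. The integrand is bounded and Lipschitz in the rescaled variables, uniformly in $P$, and $\alpha$, $\rho$ and $\nu_s$ are uniformly continuous. Lemma \ref{lem:tube}, applied to $\eps^{-1}(P-c(s_0))$, therefore gives
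\[ F(P)\leq\alpha(s_0)\Big(\frac43\rho(s_0)^3\eps+\rho(s_0)^2\ell(P)\Big)+o(\eps), \]
uniformly in $P$. Cut each component $\gamma_\eps^i$ into an initial arc and at most $\ell(\gamma^i_\eps)/(K\eps)$ further arcs, all of length at most $K\eps$. There are $O(1/\eps)$ arcs in total. Summing, and letting $\eps\to0$ and then $K\to\infty$, yields
\[ \limsup F(\Gamma_\eps)\leq\int\alpha\rho^2\,d\mathsf l+\frac43\int\alpha\rho^3\,d\mathsf n . \]
Let $M\geq0$ be the part of the limiting penalty carried outside $c([0,L])$. We have shown that
\[ \int\alpha r^2ds\geq\liminf\eps^{-2}E_\eps-\int\alpha H^2ds\geq\int\alpha\rho^2ds+\int\alpha(r_1^2-\rho^2)\,d\mathsf l+\frac43\int\alpha(r_2^3-\rho^3)\,d\mathsf n+M . \]
Taking $\rho=r$ shows that the energies converge and that $M=0$. It also shows that $\mathsf l$ is concentrated on $\{\alpha\geq\alpha^*\}$ and $\mathsf n$ on $\{\alpha\leq\alpha^*\}$, and that $\rho=r$ maximizes the right side. Since $r>2h$, the first variation in $\rho$ vanishes, which means $ds=d\mathsf l+2r\,d\mathsf n$. These facts determine $\mathsf l$ and $\mathsf n$, independently of the subsequence.
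\end{proof}

\section{Discussion and conclusions}\label{sec:disc}

The results separate two noise thresholds. A single curve with fixed endpoints ignores planar or symmetric noise as soon as $\sqrt{\lambda_1/\alpha}\geq\sqrt2\,\sigma$. Multiple curves can also turn short components across the data, and the critical density is unaffected by noise once $\sqrt{\lambda_1/\alpha}\geq2h$ near $\alpha=\alpha^*$. Both conditions involve only one-dimensional marginals of the noise, and their constants do not depend on the dimension.

Some questions remain open. The best constant in Theorem \ref{thm:single}(ii) lies in $[\frac{91}{45},\frac52]$. We know neither its value nor the smallest dimension in which it exceeds $2$. The condition of Theorem \ref{thm:multi} is optimal over all noise laws, but we do not claim that it is optimal for a given law, such as the Gaussian one, where $h\approx1.17\sigma$.

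\subsection{Relation to other approaches}
The functional \eqref{mppc}, the values $2\alpha\sigma^2$ and $\alpha^*$, and the spacing $2r_2$ are due to Kirov and Slep\v{c}ev \cite{KS}. The contribution here is global minimality in the presence of noise.

The closest earlier global result we know is Tilli's \cite{Til}. He shows that a planar $C^{1,1}$ curve with curvature at most $1/R$ and length at most $\pi R$ minimizes the average distance, among connected sets of the same length, for Lebesgue measure on its $\eps$-neighborhood, $\eps\leq R$. That result is exact for curved data and allows branching competitors, but it concerns a uniform density and a single component. Bounding the measure of a neighborhood by a multiple of the length plus an endpoint term is a classical idea, both for the average-distance problem \cite{MT} and in statistics \cite{Nai,JS}. The first step of Lemma \ref{lem:sweep} is the elementary one-dimensional case of the Kneser--Poulsen inequality. We add the normalization of Lemma \ref{lem:norm}, which makes such bounds depend only on moments of the noise, and the profiles, which give the sharp constant. The use of limit measures in Theorem \ref{thm:curve} is in the spirit of \cite{MT}.

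Other work addresses the structure and consistency of minimizers. Curvature bounds and injectivity in the plane are proved in \cite{LS,DF1}, and \cite{DF1} also gives an explicit example. Minimizers among connected sets in general dimension are studied in \cite{OKK}. Delattre and Fischer \cite{DF2} prove Hausdorff consistency under vanishing noise, and Warren, Afanassiev, Kobayashi, Kim and Schiebinger \cite{WAKKS} prove stability and consistency in metric spaces. To our knowledge, none of these works locates the penalty at which global minimizers begin to fit the noise or to disconnect.

\appendix
\section{Analysis of the profiles}\label{app}

The first lemma is used for planar noise.

\begin{lemma}\label{lem:two}
Let $0<\omega<1$, $c=(1-\omega)/2$ and $g(u)=\min\{1,u^2/(1+cu^2)\}$. For $0\leq A\leq1/\omega$ put $B=\min\{A,(1-\omega A)/(1-\omega)\}$. Then $g$ is a profile, and for all $u\geq0$
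\[ Bn^2\leq Q\Big(1-\frac{\omega Q}2\Big). \]
\end{lemma}

\begin{proof}
Since $u^2/g=\max\{u^2,1+cu^2\}$, $g$ is a profile. If $0<u\leq u_A$, then $A\geq1+cu^2$, so $B\leq1-\omega u^2/2$. This is the claim, as $n^2=Q=u^2$. Beyond $u_A$, both sides are constant where $g=1$. So it suffices to compare the derivatives of their square roots where $u>u_A$ and $g<1$. Let $p=\omega A$ and $q=1-p$. In this range $(\sqrt g)'=(1-cg)^{3/2}$, and
\[ \partial_un=1-g\leq(1-pg)(1-qg),\qquad\partial_u\sqrt{Ag(1-pg/2)}\geq\sqrt A\,(1-pg)(1-cg)^{3/2}. \]
It remains to show that $B(1-qg)^2\leq A(1-cg)^3$.

If $A\leq1$, then $B=A$ and $q\geq2c$. So $1-qg\leq(1-cg)^2$, which is enough. If $A>1$, then $q<2c$ and $B/A=\frac q{1-q}\cdot\frac{1-2c}{2c}$. The function $t\mapsto t(1-tg)/(1-t)$ is nondecreasing on $[0,1)$, so
\[ B(1-qg)\leq A(1-2cg)\leq A(1-cg)^2 . \]
Finally, $u>u_A$ gives $A<u^2/g=1/(1-cg)\leq1/(1-c)$. Hence $q\geq c/(1-c)\geq c$ and $1-qg\leq1-cg$.
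\end{proof}

The other two lemmas are used for symmetric noise. The functions $\Phi$ and $a$ are those of \eqref{Phia}.

\begin{lemma}\label{lem:budget}
If $\nu$ is symmetric and $\sigma^2\leq3/4$, then $\EE\Phi(2Y\cdot v-|v|^2)\leq1$ for all $v$.
\end{lemma}

\begin{proof}
Let $t=|v|>0$, $z=|Y\cdot v|/t$ and $\chi(x)=e^{-x}-1+x$. Since $\Phi(x)=1+x+\chi((-x)_+)$, symmetry gives
\[ \EE\Phi(2Y\cdot v-t^2)=1-t^2+\tfrac12\,\EE\big[\chi(t^2+2tz)+\chi((t^2-2tz)_+)\big]. \]
Put $\beta=2t^2$ and $\eta=(2tz-t^2)_+$. As $\chi$ is superadditive on $[0,\infty)$, the bracket is at most
\[ \chi(\beta+\eta)=\beta+(1-e^{-\beta})\Big(\eta+\frac{\chi(\eta)}{e^\beta-1}-1\Big)\leq\beta+(1-e^{-\beta})\Big(\eta+\frac{\eta^2}{4t^2}-1\Big). \]
If $\eta>0$, then $\eta+\eta^2/(4t^2)=\frac43z^2-\frac13(z-\frac32t)^2$. So in all cases $\eta+\eta^2/(4t^2)\leq\frac43z^2$, and the claim follows from $\frac43\EE z^2\leq1$.
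\end{proof}

\begin{lemma}\label{lem:sym}
There is a profile such that, for all $X\in\R$ and $u\geq0$, with $A=\Phi(X)$,
\begin{equation}\label{symineq}
\Phi'(X)^2n^2\leq a(X)\,Q\Big(1-\frac Q{3A}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Define $g:[0,\infty)\to[0,1)$ by
\[ u=\int_0^{\sqrt{g(u)}}\frac{1-2t^2/3}{(1-t^2)\sqrt{1-t^2/3}}\,dt,\qquad\text{so that}\qquad\int_0^u(1-g)=\sqrt{g-g^2/3}. \]
The integrand in $t$ is $(1+\frac13t^2+\frac13t^4+\cdots)(1+\frac16t^2+\frac1{24}t^4+\cdots)=\sum_jc_jt^{2j}$, with $c_0=1$, $c_1=\frac12$, $c_2=\frac{31}{72}$ and all $c_j\geq\frac13$. Thus $u/\sqrt g=\sum_jc_jg^j/(2j+1)$ increases strictly from $1$ to $\infty$, and $g$ is a profile. Moreover
\begin{equation}\label{series}
\frac{u^2}g-1\geq2\Big(\frac u{\sqrt g}-1\Big)\geq\frac g3+\frac{31}{180}g^2+\sum_{j\geq3}\frac{2g^j}{3(2j+1)}\geq\sum_{j\geq1}\frac{2^j-1}{j\,3^j}\,g^j=\log\frac{3-g}{3-2g}.
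\end{equation}
The last inequality holds term by term: the coefficients of the logarithm are $\frac13,\frac16,\frac7{81}$, and at most $\frac{16}{81j}$ for $j\geq4$.

If $X\leq0$, then $u_A=0$, $Q=Ag$, $n^2=g-g^2/3$ and $\Phi'(X)=a(X)=A$. So \eqref{symineq} is an equality.

If $X>0$, then $A=1+X$ and $\Phi'(X)=1$. Let $g_0=g(u_A)$, so that $u_A^2=Ag_0$. By \eqref{series}, $e^{-X}\leq(3-2g_0)/(3-g_0)$, that is, $a(X)(1-g_0/3)\geq1$. For $u\leq u_A$ we have $n^2=Q\leq Ag_0$, and \eqref{symineq} follows. For $u>u_A$, the square root of the right side of \eqref{symineq} is $\sqrt{a(X)A}\,\sqrt{g-g^2/3}$. Its derivative is $\sqrt{a(X)A}\,(1-g)\geq1-g=\partial_un$, so the inequality persists.
\end{proof}

\end{document}
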